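\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{{\mathrm T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}

\title{The Projected Hessian Quantification Theorem:\\
A Proof by a Difference of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Projected Hessian Quantification Theorem of Wang and Xia states that the
least eigenvalue of a symmetric matrix $H$ on the null space of $A$ is the
supremum over $\rho$ of the least eigenvalue of $H+\rho A^\T A$. We prove it
by one chain of inequalities, obtained by factoring a difference of squares.
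The proof needs no compactness argument, block decomposition, Schur
complement, or duality theorem, and it gives an explicit error bound for
every $\rho>0$. Applying this bound to a modified matrix leads to a two-sided
estimate that contains both the finite-attainability criterion and the
first-order expansion of Wang and Xia.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A quadratic penalty replaces an eigenvalue problem on a subspace by a family
of eigenvalue problems on the whole space. Consider a symmetric $n\times n$
matrix $H$, an $m\times n$ matrix $A$ of rank $m<n$, and a matrix $Z$ whose
columns are an orthonormal basis of the null space $\N(A)$. The constrained
problem concerns $Z^\T HZ$, and the penalized problems concern
$H+\rho A^\T A$. The classical link between them is qualitative.

\begin{lemma}[Projected Hessian Lemma, Finsler, 1937 \cite{Finsler}]
\label{lem:finsler}
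The matrix $Z^\T HZ$ is positive definite if and only if $H+\rho A^\T A$ is
positive definite for all sufficiently large $\rho$.
\end{lemma}

Wang and Xia \cite[Theorem~2.1]{WangXia} stated the quantitative version
\[
\lambda_{\min}(Z^\T HZ)=\sup_{\rho\in\R}\lambda_{\min}(H+\rho A^\T A)
\]
and proved it in three ways: by extracting a convergent subsequence of
eigenvectors, by a Schur complement, and by strong duality for semidefinite
programs. The identity also follows from Lemma~\ref{lem:finsler} applied to
the shifts $H-\gamma I$. That only moves the work into the lemma, whose
usual proofs rest on compactness \cite{Debreu,Bertsekas}.

The closest earlier argument comes from quantum complexity theory. In our
notation, its conclusion is the following.

\begin{lemma}[Projection Lemma, Kempe--Kitaev--Regev, 2006
{\cite[Section~3]{KKR}}]
\label{lem:kkr}
Let $\sigma^2=\lambda_{\min}(AA^\T)$. If $\rho\sigma^2>2\|H\|$, then
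\[
0\le\lambda_{\min}(Z^\T HZ)-\lambda_{\min}(H+\rho A^\T A)
\le\frac{\|H\|^2}{\rho\sigma^2-2\|H\|}.
\]
\end{lemma}

This already implies the identity, with the rate $O(1/\rho)$, and its proof
is the most elementary earlier one known to us. It splits a unit vector along
$\N(A)$ and $\N(A)^\perp$, expands the quadratic form, bounds three error
terms, and minimizes a scalar quadratic. Our proof shares the projection and
the last step, but replaces the expansion and its estimates by one
factorization. Neither lemma above is used in what follows.

Several other lines of work are related. Bounding the change in an objective
by a multiple of the distance to the feasible set is the idea behind Clarke's
exact penalty principle \cite[Proposition~2.4.3]{Clarke}. Our factorization
can also be read as an explicit choice of the multiplier $X$ in the form
$H+XA+A^\T X^\T$ of Finsler's lemma used in control theory; see
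\cite[Lemma~1]{IKB}. Anstreicher and Wright \cite{AW} determined when a
finite penalty suffices in the semidefinite case, and Grubi\v{s}i\'c
\cite{Grubisic} studied eigenvalue estimates in the large-penalty limit for
operators.

This note makes two contributions.
\begin{itemize}
\item We prove the theorem of Wang and Xia by the single chain
\eqref{eq:chain}. Apart from the Rayleigh--Ritz formula, it uses only an
orthogonal projection, the Cauchy--Schwarz inequality, and the nonnegativity
of a square.
\item We deduce an explicit two-sided error bound. It yields their theorems
on finite attainability and first-order convergence without the generalized
Schur complement or eigenvalue perturbation theory.
\end{itemize}

Section~\ref{sec:main} contains the proof and compares it with earlier ones.
Section~\ref{sec:rate} treats attainability and the rate, and
Section~\ref{sec:conclusions} sums up.

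We work over the reals. We write $\mathbb{S}^n$ for the symmetric matrices of
order $n$, and $\|\cdot\|$ for the Euclidean norm and the operator norm it
induces.

\section{The quantification theorem and a direct proof}
\label{sec:main}

We prove the theorem under its original hypotheses, together with an error
bound. Put
\[
f(\rho):=\lambda_{\min}(H+\rho A^\T A),\qquad
\lambda_*:=\lambda_{\min}(Z^\T HZ),
\]
\[
K:=H-\lambda_*I,\qquad
A^\dagger:=A^\T(AA^\T)^{-1},\qquad
\kappa:=\|KA^\dagger\|.
\]

\begin{theorem}[Projected Hessian Quantification Theorem with an Error Bound]
\label{thm:main}
Suppose that $H\in\mathbb{S}^n$, that $A\in\R^{m\times n}$ has rank $m<n$,
and that the columns of $Z$ are an orthonormal basis of $\N(A)$. Then
\begin{equation}
\label{eq:main}
\lambda_*=\sup_{\rho\in\R}f(\rho).
\end{equation}
More precisely, $f(\rho)\le\lambda_*$ for all $\rho\in\R$, and
\begin{equation}
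\label{eq:bound}
f(\rho)\ge\lambda_*-\kappa^2/\rho\qquad\text{for all }\rho>0.
\end{equation}
\end{theorem}

\subsection{Preliminaries}

Two standard facts are needed. The first is the Rayleigh--Ritz formula
$\lambda_{\min}(M)=\min_{\|x\|=1}x^\T Mx$ for symmetric $M$
\cite[Section~4.2]{HJ}. As $Z$ is an isometry onto $\N(A)$, it gives
\begin{equation}
\label{eq:rr}
f(\rho)=\min_{\|x\|=1}\bigl(x^\T Hx+\rho\|Ax\|^2\bigr),\qquad
\lambda_*=\min_{\|x\|=1,\ Ax=0}x^\T Hx.
\end{equation}
The second is that $x-A^\dagger Ax$ is the orthogonal projection of $x$ onto
$\N(A)$. Indeed, $A$ annihilates this vector, and $A^\dagger Ax$ lies in the
range of $A^\T$, which is orthogonal to $\N(A)$.

\subsection{Proof via a difference of squares}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:rr}, $f(\rho)\le\lambda_*$ for all $\rho$, and $p^\T Kp\ge0$ for
all $p\in\N(A)$. Let $\rho>0$, let $\|x\|=1$, and let $p=x-A^\dagger Ax$ be
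the projection of $x$ onto $\N(A)$. Then $\|x+p\|\le2$, so
\begin{equation}
\label{eq:chain}
x^\T Kx\ \ge\ x^\T Kx-p^\T Kp\ =\ (x+p)^\T K(x-p)
\ \ge\ -2\kappa\|Ax\|\ \ge\ -\rho\|Ax\|^2-\frac{\kappa^2}{\rho}.
\end{equation}
The last three steps use, in order, the symmetry of $K$, the Cauchy--Schwarz
inequality with $K(x-p)=KA^\dagger Ax$, and $(\rho\|Ax\|-\kappa)^2\ge0$.
Thus $x^\T Hx+\rho\|Ax\|^2\ge\lambda_*-\kappa^2/\rho$ for every unit $x$.
This is \eqref{eq:bound}, and letting $\rho\to\infty$ gives \eqref{eq:main}.
\end{proof}

\begin{remark}[Comparison with Earlier Proofs]
The proof of Lemma~\ref{lem:kkr} has three error terms. They come from
normalizing the component in $\N(A)$, from the cross term, and from the
component in $\N(A)^\perp$. The first and third must be absorbed into the
penalty, which forces the threshold on $\rho$. In \eqref{eq:chain}, the shift
by $\lambda_*$ makes normalization unnecessary, and the factorization merges
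the other two terms. One error term remains, and there is no threshold.

The shortest compactness proof we know fixes $\gamma<\lambda_*$ and observes
that the nested compact sets
$\{x:\|x\|=1,\ x^\T Hx+\rho\|Ax\|^2\le\gamma\}$ have empty intersection, so
that one of them is empty. This is about as brief in print, but it leaves the
existence of $\rho$ to the Heine--Borel theorem and gives no value for it.
The chain \eqref{eq:chain} is algebraic and supplies the value.

The other two proofs in \cite{WangXia} use more machinery. One needs a change
of basis, an auxiliary level $\gamma$, and the Schur complement criterion.
The other needs the exactness of a semidefinite relaxation and Slater's
duality theorem.
\end{remark}

\begin{remark}[Sharpness and Generality]
\label{rem:general}
For $H=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and
$A=[\,1\ \ 0\,]$ we have $\lambda_*=0$, $\kappa=1$, and
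$f(\rho)=-2/(\rho+\sqrt{\rho^2+4})$. Hence $\kappa^2$ in \eqref{eq:bound}
cannot be replaced by $\theta\kappa^2$ for any constant $\theta<1$.

The rank assumption enters only through the formula for $A^\dagger$. With the
Moore--Penrose inverse in its place, the proof covers every $A$ with
$\N(A)\ne\{0\}$. If $f$ and $\lambda_*$ are defined by \eqref{eq:rr} with
infima, it also covers bounded operators on real Hilbert spaces, with $H$
self-adjoint and $A$ of closed range. There the unit sphere need not be
compact.
\end{remark}

\subsection{Definiteness, largest eigenvalues, and several constraints}

Lemma~\ref{lem:finsler} now follows with an explicit threshold, as does the
maximum-eigenvalue version in \cite[Corollary~2.8]{WangXia}.

\begin{corollary}[Definiteness and Largest Eigenvalues]
In the setting of Theorem~\ref{thm:main}, if $\lambda_*>0$, then
$H+\rho A^\T A$ is positive definite for all $\rho>\kappa^2/\lambda_*$. If
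$\lambda_*\le0$, it is positive definite for no $\rho$. In either case,
\[
\lambda_{\max}(Z^\T HZ)=\inf_{\rho\in\R}\lambda_{\max}(H-\rho A^\T A).
\]
\end{corollary}

\begin{proof}
The three claims follow, respectively, from \eqref{eq:bound}, from
$f\le\lambda_*$, and from \eqref{eq:main} for $-H$.
\end{proof}

For several constraints $A_ix=0$ with a nonzero common solution, take for $A$
the matrix with block rows $A_i$, so that $A^\T A=\sum_iA_i^\T A_i$. By
Remark~\ref{rem:general}, these rows need not be independent.

\section{Attainability and convergence rate from a two-sided bound}
\label{sec:rate}

The proof of the main theorem is complete. We now use it to obtain the finer
results of \cite[Section~3]{WangXia}, keeping the hypotheses of
Theorem~\ref{thm:main}. Define
\[
\V:=\{Zw:Z^\T KZw=0\},\qquad
L:=(KA^\dagger)^\T,\qquad
c:=\max_{v\in\V,\ \|v\|=1}\|Lv\|^2\le\kappa^2.
\]
The unit vectors of $\V$ are the constrained minimizers in \eqref{eq:rr}. For
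$v\in\V$ we have $Av=0$ and hence $Lv=(AA^\T)^{-1}AHv$, so $c$ is the
coefficient in \cite[Theorem~3.6]{WangXia}.

\subsection{The two-sided bound}

\begin{theorem}[Two-Sided Error Bound]
\label{thm:twosided}
Choose $\delta>0$ so that $Z^\T HZ$ has no eigenvalue in
$(\lambda_*,\lambda_*+\delta)$, and choose $\rho_0>0$ with
$\rho_0\ge\|(K-\delta I)A^\dagger\|^2/\delta$. Put $a:=\|A^\dagger\|$. Then
\begin{equation}
\label{eq:twosided}
\frac{c}{\rho+2\kappa a}\ \le\ \lambda_*-f(\rho)\ \le\ \frac{c}{\rho-\rho_0}
\qquad\text{for all }\rho>\rho_0.
\end{equation}
\end{theorem}

\begin{proof}
Write $q_\rho(x):=x^\T Kx+\rho\|Ax\|^2$, so that $f(\rho)-\lambda_*$ is the
minimum of $q_\rho$ on the unit sphere. If $v\in\V$, then $Z^\T Kv=0$. Thus
$Kv$ is orthogonal to $\N(A)$, and $Kv=A^\dagger AKv=A^\T Lv$. Since also
$Av=0$,
\begin{equation}
\label{eq:split}
q_\rho(v+y)=q_\rho(y)+2(Lv)^\T Ay\qquad(v\in\V,\ y\in\R^n).
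\end{equation}

For the right inequality, let $\Pi$ be the orthogonal projector onto $\V$.
The least eigenvalue of $Z^\T(H+\delta\Pi)Z$ is $\lambda_*+\delta$, and
$\Pi A^\dagger=0$. So \eqref{eq:bound}, applied to $H+\delta\Pi$, gives
\[
\lambda_{\min}(H+\delta\Pi+\rho_0A^\T A)
\ge\lambda_*+\delta-\|(K-\delta I)A^\dagger\|^2/\rho_0\ge\lambda_*.
\]
Therefore $q_{\rho_0}(y)\ge0$ whenever $\Pi y=0$. Write a unit vector as
$x=v+y$ with $v=\Pi x$. Then $\|Lv\|\le\sqrt c$, and \eqref{eq:split} yields
\[
q_\rho(x)\ge(\rho-\rho_0)\|Ay\|^2-2\sqrt c\,\|Ay\|\ge-\frac{c}{\rho-\rho_0}.
\]

For the left inequality, we use the test vector from the proof of
\cite[Theorem~3.6]{WangXia} with a different step length. Take a unit
$v\in\V$ with $\|Lv\|^2=c$, and set
\[
t:=1/(\rho+2\kappa a),\qquad y:=-tA^\dagger Lv,\qquad x:=v+y.
\]
Then $Ay=-tLv$ and $y^\T Ky\le\|y\|\,\|Ky\|\le\kappa a t^2c$. As $y$ is
orthogonal to $v$, we also have $1\le\|x\|^2\le1+a^2t^2c$. By
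\eqref{eq:split},
\[
q_\rho(x)+tc\|x\|^2
\le(\kappa a+\rho)t^2c-2tc+tc(1+a^2t^2c)
=t^2c\,(tca^2-\kappa a)\le0,
\]
where the last step uses $c\le\kappa^2$ and $t\kappa a\le1$. Hence
$f(\rho)-\lambda_*\le q_\rho(x)/\|x\|^2\le-tc$.
\end{proof}

\subsection{Finite and asymptotic recovery}

The next statement collects Theorems~3.2 and~3.6 of \cite{WangXia}. The
equivalence of (i) and (iv) is the criterion of Anstreicher and Wright
\cite{AW} for the matrix $K$.

\begin{corollary}[Attainability and First-Order Expansion]
As $\rho\to\infty$,
\[
f(\rho)=\lambda_*-c/\rho+O(\rho^{-2}).
\]
Moreover, these four conditions are equivalent:
\begin{enumerate}
\item[\textnormal{(i)}] $f(\rho)=\lambda_*$ for some $\rho\in\R$;
\item[\textnormal{(ii)}] $c=0$;
\item[\textnormal{(iii)}] $Hv=\lambda_*v$ for all $v\in\V$;
\item[\textnormal{(iv)}] $\N(Z^\T KZ)=\N(Z^\T K^2Z)$.
\end{enumerate}
When they hold, $f(\rho)=\lambda_*$ for all $\rho>\rho_0$. Otherwise $f$ is
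strictly increasing on $\R$ and stays below $\lambda_*$.
\end{corollary}

\begin{proof}
Both outer terms of \eqref{eq:twosided} are $c/\rho+O(\rho^{-2})$, which
gives the expansion. By \eqref{eq:rr}, $f$ is a minimum of nondecreasing
affine functions, so it is nondecreasing and concave. If $c=0$, then
\eqref{eq:twosided} gives $f=\lambda_*$ on $(\rho_0,\infty)$. If $c>0$, it
gives $f<\lambda_*$ there, and hence on all of $\R$. Thus (i) and (ii) are
equivalent.

For $v\in\V$, the relations $Kv=A^\T Lv$ and $Lv=(A^\dagger)^\T Kv$ show that
$Lv=0$ exactly when $Kv=0$. Thus (ii) and (iii) are equivalent. Next,
$\N(Z^\T K^2Z)=\N(KZ)\subseteq\N(Z^\T KZ)$, and (iii) is the reverse
inclusion. Thus (iii) and (iv) are equivalent.

Finally, suppose that $f(r)=f(s)$ for some $r<s$. Being concave and
nondecreasing, $f$ is then constant on $[r,\infty)$. By \eqref{eq:main} the
constant is $\lambda_*$, so (i) holds.
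\end{proof}

\section{Conclusions}
\label{sec:conclusions}

After a shift by $\lambda_*$, the quadratic form of $H$ is nonnegative on
$\N(A)$. A difference of squares then bounds it below by $-2\kappa\|Ax\|$ on
the unit sphere, and the penalty $\rho\|Ax\|^2$ makes up this deficit to
within $\kappa^2/\rho$. This proves the Projected Hessian Quantification
Theorem. The same bound for $H+\delta\Pi$, together with one test vector,
decides finite attainability and identifies the leading error term.

\begin{thebibliography}{10}

\bibitem{AW}
K.~M. Anstreicher and M.~H. Wright,
\emph{A note on the augmented Hessian when the reduced Hessian is
semidefinite}, SIAM J. Optim., 11 (2000), pp.~243--253.

\bibitem{Bertsekas}
D.~P. Bertsekas,
\emph{Constrained Optimization and Lagrange Multiplier Methods},
Academic Press, New York, 1982.

\bibitem{Clarke}
F.~H. Clarke,
\emph{Optimization and Nonsmooth Analysis}, Wiley, New York, 1983.

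\bibitem{Debreu}
G.~Debreu,
\emph{Definite and semidefinite quadratic forms},
Econometrica, 20 (1952), pp.~295--300.

\bibitem{Finsler}
P.~Finsler,
\emph{\"Uber das Vorkommen definiter und semidefiniter Formen in Scharen
quadratischer Formen}, Comment. Math. Helv., 9 (1937), pp.~188--192.

\bibitem{Grubisic}
L.~Grubi\v{s}i\'c,
\emph{Relative convergence estimates for the spectral asymptotic in the large
coupling limit}, arXiv:0902.2287, 2009.

\bibitem{HJ}
R.~A. Horn and C.~R. Johnson,
\emph{Matrix Analysis}, 2nd ed., Cambridge University Press, Cambridge, 2012.

\bibitem{IKB}
J.~Y. Ishihara, H.~T.~M. Kussaba, and R.~A. Borges,
\emph{Existence of continuous or constant Finsler's variables for
parameter-dependent systems}, arXiv:1711.04570, 2017.

\bibitem{KKR}
J.~Kempe, A.~Kitaev, and O.~Regev,
\emph{The complexity of the local Hamiltonian problem},
SIAM J. Comput., 35 (2006), pp.~1070--1097; arXiv:quant-ph/0406180.

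\bibitem{WangXia}
M.~Wang and Y.~Xia,
\emph{The Projected Hessian Quantification Theorem: An exact duality for
constrained eigenvalues}, arXiv:2609.18538, 2026.

\end{thebibliography}

\end{document}
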